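# On an Orthonormal Basis for Estimating Regression Derivatives without Boundary Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with projection estimators of the derivatives of a regression function on $[0,1]$, in bases closed under differentiation. The trigonometric basis requires periodicity, and the Legendre basis inflates the variance. We show that one explicit basis avoids both defects. It is obtained by moving the frequency $k$ to $k+\log_2k$ and inserting two monomials per octave. It satisfies a linear Bernstein inequality and characterizes all the Sobolev spaces $H^\beta(0,1)$, $\beta>0$, at once. Differentiating the least squares estimator then gives the optimal rate for every regularity and every order of derivative, adaptively and with no boundary condition. We also prove that integer frequencies cannot have these approximation properties, and that the growth of our constants with the regularity is unavoidable.

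## 1. Introduction

We observe $(X_i,Y_i)_{1\le i\le n}$ with
$$Y_i=b(X_i)+\varepsilon_i .$$
The $X_i$ are i.i.d. with density $f$ on $[0,1]$. The $\varepsilon_i$ are i.i.d., independent of the design, with mean $0$ and variance $\sigma^2>0$. The aim is to estimate $b'$, and more generally $b^{(r)}$, from a least squares fit on the span $\mathcal S_m$ of the first $m$ elements of an orthonormal basis $(\varphi_j)$.

### 1.1. Motivation and earlier work

Comte and Marie [3] study this problem for bases such that $\varphi_j'\in\mathcal S_{j+p}$ for a fixed $p$ (their Assumption 3.4). They have two examples on a compact interval. With the trigonometric basis, they reach Stone's optimal rate $n^{-2(\beta-1)/(2\beta+1)}$ [13] for a function of regularity $\beta$, provided that $b,\dots,b^{(\beta-1)}$ take the same values at both endpoints. With the Legendre basis, they only ask $b$ to vanish at the endpoints, but differentiation has norm of order $m^2$ on $\mathcal S_m$ and their rate is $n^{-2(\beta-2)/(2\beta+1)}$. This raises a question.

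*Must a basis closed under differentiation pay one of these two prices, or can a single one be optimal for all regularities without any boundary condition?*

The rate itself is attained by local polynomials and by splines (see [13], and Zhou and Wolfe [16]). Boundary corrections of series estimators are also classical. Eubank and Speckman [5] add a few monomials to the trigonometric system, following the polynomial subtraction of Krylov and Lanczos [8]. One may also use Kolmogorov's eigenfunctions [6], or the wavelets of Cohen, Daubechies and Vial [2]. Each of these systems is built for a maximal regularity fixed in advance. The mapped polynomials of Kosloff and Tal-Ezer [7] reduce the norm of differentiation to order $m$, but are then accurate only up to a prescribed tolerance.

There is a reason to expect a negative answer. Neubauer [11] proved that the Sobolev spaces of a bounded domain, with their usual norms, do not form a Hilbert scale. We know of no earlier orthonormal basis of $\mathbb L^2(0,1)$, closed under differentiation or not, which characterizes all of them.

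### 1.2. Contributions

We construct such a basis. Like the trigonometric one, it satisfies $\varphi'_j\in\mathcal S_{j+1}$, and differentiation has norm of order $m$ on $\mathcal S_m$. In addition,
$$\|b\|_{H^\beta(0,1)}^2\asymp\sum_{j\ge1}j^{2\beta}\langle b,\varphi_j\rangle^2\qquad\text{for every }\beta>0 .$$
This is the main result. Its proof uses a generating function, as in the theory of nonharmonic Fourier series (see Young [15]). The statistical consequences then follow by standard arguments.

Section 2 defines the basis and the estimators, and Section 3 states the properties of the basis. Risk bounds are given in Section 4, and an adaptive estimator in Section 5. Section 6 shows what other bases closed under differentiation cannot do. Section 7 concludes, and the proofs are gathered in Section 8.

## 2. Definition of the basis and of the estimators

Set
$$\lambda_k:=k+\log_2k,\qquad k\ge1 .$$
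Start a list with the constant $1$. For $k=1,2,\dots$, append $x^{2j-1}$ and $x^{2j}$ if $k=2^j$ with $j\ge1$, and then, in all cases, append $\cos(2\pi\lambda_kx)$ and $\sin(2\pi\lambda_kx)$. The list begins with
$$1,\ \cos2\pi x,\ \sin2\pi x,\ x,\ x^2,\ \cos6\pi x,\ \sin6\pi x,\ \cos2\pi\lambda_3x,\ \sin2\pi\lambda_3x,\ x^3,\ x^4,\ \dots$$
These functions are linearly independent. Let $(\varphi_j)_{j\ge1}$ be their Gram–Schmidt orthonormalization in $\mathbb L^2(0,1)$. For odd $m$, the space $\mathcal S_m$ is stable under differentiation. Hence $\varphi_j'\in\mathcal S_{j+1}$ for every $j$.

We write $\|\cdot\|$ for the norm of $\mathbb L^2(0,1)$, $b_m$ for the orthogonal projection of $b$ on $\mathcal S_m$, and $\|t\|_n^2:=n^{-1}\sum_it(X_i)^2$. For an integer $\beta\ge1$, the space $H^\beta=H^\beta(0,1)$ is normed by $\|b\|_{H^\beta}:=\|b\|+\|b^{(\beta)}\|$. For other $\beta>0$ it is the usual fractional Sobolev space.

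Let $\widehat\Psi_m:=(\langle\varphi_j,\varphi_k\rangle_n)_{j,k\le m}$, and let $\widehat b_m$ minimize $\sum_i(Y_i-t(X_i))^2$ over $t\in\mathcal S_m$. We use the truncated estimator
$$\widetilde b_m:=\widehat b_m\mathbf 1_{\Lambda_m},\qquad\Lambda_m:=\{\lambda_{\min}(\widehat\Psi_m)\ge1/n\}.$$
For odd $m$, the two strategies of [3] read as follows.

**Strategy 1.** Estimate $b^{(r)}$ by the derivative $\widetilde b_m^{(r)}$.

**Strategy 2.** When $b(0)=b(1)=0$, estimate $b'$ by $\widetilde b_m^{\prime,2}:=-\sum_{j\le m}\langle\widetilde b_m,\varphi_j'\rangle\varphi_j$.

## 3. Properties of the basis

**Theorem 3.1.** *There is a numerical constant $\mathfrak c$ such that, for all integers $m,r,\beta\ge1$,*
$$\|t^{(r)}\|\le(\mathfrak cm)^r\|t\|\qquad\text{for every }t\in\mathcal S_m,\tag{1}$$
$$\|b-b_m\|\le e^{\mathfrak c\beta^2}m^{-\beta}\|b\|_{H^\beta}\qquad\text{for every }b\in H^\beta .\tag{2}$$

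By (2), the family $(\varphi_j)$ is complete. By (1) and the elementary inequality
$$\|t\|_\infty^2\le\|t\|^2+2\|t\|\,\|t'\|,\tag{3}$$
we have $\mathfrak L(m):=\sup_x\sum_{j\le m}\varphi_j(x)^2\le1+2\mathfrak cm$.

Here is the idea of the construction. Count the monomials as copies of the frequency $0$. Below a frequency $\xi\ll m$, the space $\mathcal S_m$ then has about $2\log_2(m/\xi)$ more elements than the trigonometric system. This surplus is unbounded, which gives (2) for every $\beta$. Its average over the frequencies of $\mathcal S_m$ is bounded, which leaves room for (1).

**Corollary 3.2.** *For every real $\beta>0$, a function $b\in\mathbb L^2(0,1)$ belongs to $H^\beta$ if and only if $\sum_jj^{2\beta}\langle b,\varphi_j\rangle^2<\infty$. This sum is equivalent to $\|b\|^2_{H^\beta}$, with constants depending only on $\beta$.*

Thus the spaces $H^\beta(0,1)$, $\beta\ge0$, are the domains of the powers of one self-adjoint operator, $\varphi_j\mapsto j\varphi_j$. On an interval, the obstruction of [11] disappears when equivalent norms are allowed.

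For a uniform design, the variance term of [3, Proposition 3.8] is proportional to $\sum_{j\le m}\|\varphi_j'\|^2$. To first order, no basis makes it smaller than ours.

**Proposition 3.3.** *For odd $m$,*
$$\sum_{j\le m}\|\varphi_j'\|^2=\frac{\pi^2}3m^3+O(m^2).$$
*For any $m$ functions of $H^1$ which are orthonormal in $\mathbb L^2$, the corresponding sum is at least $\pi^2m(m-1)(2m-1)/6$.*

## 4. Risk bounds

**Assumption 4.1.** There are constants $f_0,f_1$ such that $0<f_0\le f\le f_1$ on $[0,1]$.

**Proposition 4.2.** *Let $r\ge0$ be an integer and $b\in H^{r\vee1}$. Under Assumption 4.1, for every odd $m\le\sqrt n$,*
$$\mathbb E\|\widetilde b_m^{(r)}-b^{(r)}\|^2\le C\Big(\sum_{j>m}j^{2r}\langle b,\varphi_j\rangle^2+\sigma^2\frac{m^{2r+1}}n+\frac{\|b\|^2_{H^{r\vee1}}}n\Big),$$
*where $C$ depends only on $r,f_0,f_1$. If $b(0)=b(1)=0$, the bound with $r=1$ also holds for $\widetilde b_m^{\prime,2}$.*

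The bound of [3] for Strategy 1 has two nuisance terms. One involves the bias of $b$, and the other the gap between $(b_m)'$ and $(b')_m$. Here both are absorbed in the first sum, which Corollary 3.2 bounds by a multiple of $m^{-2(\beta-r)}\|b\|^2_{H^\beta}$. This gives the next result.

**Corollary 4.3.** *Let $\beta\ge1$ be real, let $0\le r<\beta$ be an integer, and let $m$ be the largest odd integer not exceeding $n^{1/(2\beta+1)}$. Under Assumption 4.1,*
$$\sup_{\|b\|_{H^\beta}\le L}\mathbb E\|\widetilde b_m^{(r)}-b^{(r)}\|^2\le C(\beta,L,f_0,f_1,\sigma)\,n^{-2(\beta-r)/(2\beta+1)} .$$

This is the optimal rate, and the question of Section 1.1 is answered.

## 5. A Lepski type adaptive estimator

Let $m_J:=2(2^J+J)+1$ for $J\ge0$. For $n\ge9$, let $J_n$ be the largest $J$ with $m_J\le\sqrt n$. We use a rule in the spirit of Lepski [9], with $\sigma^2$ known as in [3]:
$$\widehat J:=\max\Big\{1\le J\le J_n:\ \|\widehat b_{m_J}-\widehat b_{m_{J-1}}\|_n^2>8\sigma^2\frac{m_J}n\Big\},\qquad\widehat b:=\widehat b_{m_{\widehat J}}\mathbf 1_{\Lambda_{m_{J_n}}},$$
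where $\max\emptyset:=0$. Using one dimension for a function and its derivatives is suggested by the simulations of [3], and is done in sup-norm by Chen, Christensen and Kankanala [1].

**Theorem 5.1.** *Suppose that Assumption 4.1 holds and that $\mathbb E\exp(\kappa\varepsilon_1^2)<\infty$ for some $\kappa>0$. For every real $\beta\ge1$, every integer $0\le r<\beta$ and every $L>0$, there is a constant $C$, not depending on $n$, such that*
$$\sup_{\|b\|_{H^\beta}\le L}\mathbb E\|\widehat b^{(r)}-b^{(r)}\|^2\le Cn^{-2(\beta-r)/(2\beta+1)} .$$

No upper bound on $\beta$ enters either the basis or the selection rule.

## 6. Other bases closed under differentiation

For spaces $V_m$ of smooth functions with $\dim V_m=m$, consider the following properties, with constants not depending on $m$:

- **(B)** $\|t'\|\le Cm\|t\|$ for every $t\in V_m$;
- **(J$_\beta$)** $\operatorname{dist}(b,V_m)\le C_\beta m^{-\beta}\|b\|_{H^\beta}$ for every $b\in H^\beta$.

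Distances are taken in $\mathbb L^2(0,1)$. The first result shows that the frequencies had to be moved.

**Proposition 6.1.** *For infinitely many $m$, let $V_m$ be spanned by the polynomials of degree at most $d$ and by pairs $\cos2\pi kx$, $\sin2\pi kx$ with integer $k$. The degree and the set of frequencies may depend on $m$ in any way. Then either (B) fails, or (J$_\beta$) fails for some $\beta$.*

This covers the trigonometric and Legendre bases, and polynomial-trigonometric regression with any rule for the degree.

Next, if $b$ is analytic on $[0,1]$, then $\|b\|_{H^\beta}\le C^\beta\beta!$, and optimizing (2) in $\beta$ gives $\|b-b_m\|\le Ce^{-c\log^2m}$. This is slower than the geometric decay of Legendre expansions, but it is the best possible order in our class.

**Theorem 6.2.** *Let $(V_m)_{m\text{ odd}}$ be nested spaces, stable under differentiation, which satisfy (B) and (J$_1$). There are $c,C>0$ such that, for every odd $m\ge3$:*

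1. *$V_m$ contains no polynomial of degree larger than $C\log m$;*
2. *$\max_{|z|=1}\operatorname{dist}(e^{z\,\cdot},V_m+\mathrm iV_m)\ge e^{-C\log^2m}$.*

*Moreover, for large integers $\beta$, any constant in (J$_\beta$) satisfies $C_\beta\ge e^{c\beta^2}$.*

In particular, the factor $e^{\mathfrak c\beta^2}$ in (2) is optimal up to the value of $\mathfrak c$.

## 7. Concluding remarks

A logarithmic shift of the frequencies, together with logarithmically many monomials, removes the periodicity requirement from trigonometric estimation of derivatives. It preserves closure under differentiation and the leading variance term. The unavoidable cost is a slower approximation of analytic functions.

We have not optimized the constants or run simulations. We also leave open the $\mathbb L^p$ versions of (1) and (2), which would give sup-norm results on Hölder classes.

## 8. Proofs

The constants $c,C>0$ may change from line to line. They are numerical in Section 8.1. Spaces are complexified when needed. We put $e_z(x):=e^{2\pi\mathrm izx}$ and $c_k(t):=\int_0^1te_{-k}$. For $t\in H^1$ and $k\in\mathbb Z$,
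$$c_k(t')=t(1)-t(0)+2\pi\mathrm ik\,c_k(t),\qquad\text{and }c_k(t')\to0\text{ as }|k|\to\infty.\tag{4}$$

### 8.1. Proof of Theorem 3.1

Let $M_j:=2^j+j=\lambda_{2^j}$. Fix $J\ge1$, and write $M:=M_J$ and $E_J:=\mathcal S_{2M+1}$. This space is spanned by the polynomials of degree at most $2J$ and the $e_{\pm\lambda_k}$, $k\le2^J$. Define
$$G(z):=z^{2J+1}\prod_{k=1}^{2^J}(z^2-\lambda_k^2),\qquad G_0(z):=z\prod_{l=1}^M(z^2-l^2),\qquad R:=G/G_0 .$$
Let $I_j$ be the set of integers strictly between $M_{j-1}$ and $M_j$. Then $I_j\subset(2^{j-1},2^{j+1})$. After cancelling the common zeros $0,\pm M_0,\dots,\pm M_J$, we get $R=R_1\cdots R_J$ with
$$R_j(z):=z^2\,\frac{\prod_{2^{j-1}<k<2^j}(z^2-\lambda_k^2)}{\prod_{l\in I_j}(z^2-l^2)} .$$

**Lemma 8.1.** *Let $N:=2^{j-1}$ and $l_0:=N+j$, so that $I_j=\{l_0+a:0\le a<N\}$. Then*
$$R_j(z)=\sum_{l\in I_j}w_l\frac{z^2}{z^2-l^2},\qquad\sum_{l\in I_j}w_l=1,\qquad0<w_{l_0+a}\le C\,\frac{\min(a+1,N-a)}{N^2}.$$

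*Proof.* As a function of $z^2$, $R_j(z)/z^2$ is a quotient of monic polynomials of degrees $N-1$ and $N$. Partial fractions give the expansion and $\sum w_l=1$, with
$$w_l=\prod_{i=1}^{N-1}(l^2-\lambda_{N+i}^2)\Big/\prod_{l'\in I_j\setminus\{l\}}(l^2-l'^2).$$
Put $\delta_i:=\log_2(1+i/N)$ for $0\le i\le N$. Then
$$\lambda_{N+i}=l_0+i-1+\delta_i,\qquad\delta_0=0,\qquad\delta_N=1,\qquad|\delta_i-\delta_a|\le2|i-a|/N .$$

Let $l=l_0+a$. Pair $\lambda_{N+i}$ with $l'=l_0+i-1$ if $i\le a$, and with $l'=l_0+i$ if $i>a$. Each ratio $(l+\lambda_{N+i})/(l+l')$ lies in $(0,1+1/(2N)]$, so their product is at most $\sqrt e$. The ratios $(l-\lambda_{N+i})/(l-l')$ have product
$$\prod_{h=1}^a\Big(1-\frac{\delta_{a+1-h}}h\Big)\prod_{h=1}^{N-1-a}\Big(1-\frac{1-\delta_{a+h}}h\Big)>0 .$$
The factors with $h=1$ contribute $(1-\delta_a)\delta_{a+1}$, and this remains true when a product is empty. Bound the other factors by $1-y\le e^{-y}$. Replacing every $\delta_i$ by $\delta_a$ changes the resulting exponent by at most $2$. Since $\sum_{h=2}^q1/h\ge\log(q+1)-1$, we obtain
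$$w_l\le C(1-\delta_a)\delta_{a+1}\,(a+1)^{-\delta_a}(N-a)^{-(1-\delta_a)} .$$
Let $u:=(a+1)/N$ and $v:=(N-a)/N$, both in $(0,1]$. We have $\delta_a\le\delta_{a+1}\le2u$ and $1-\delta_a\le2v$. Therefore $w_l\le CN^{-1}uv\,u^{-2u}v^{-2v}\le Cuv/N$. $\square$

For $|l|\le M$, let $\rho_l$ be the residue of $R$ at $l$. Then $\rho_{-l}=-\rho_l$, and $\rho_l=0$ unless $|l|$ belongs to some $I_j$.

**Lemma 8.2.** *For $0\le d<J$ and $l\in I_{J-d}$,*
$$|\rho_l|\le C^{d+1}2^{-d^2}.\tag{5}$$
*In particular $\max_l|\rho_l|\le C$. For integers $|k|>M$,*
$$R(k)\ge1\qquad\text{and}\qquad1-1/R(k)\le CM^2/k^2.\tag{6}$$

*Proof.* Let $j=J-d$. We have $\rho_l=\frac12lw_l\prod_{i\ne j}R_i(l)$, and $lw_l\le C$ by Lemma 8.1.

If $1\le|i-j|\le2$, then $l$ lies outside $I_i$, so Lemma 8.1 gives $w_{l'}\le C4^{-i}|l-l'|$ for $l'\in I_i$. Hence
$$|R_i(l)|\le l\sum_{l'\in I_i}\frac{w_{l'}}{|l-l'|}\le C .$$
If $|i-j|\ge3$, the smaller of $l$ and $l'\in I_i$ is at most $2^{2-|i-j|}$ times the larger. As $R_i$ is a convex combination,
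$$|R_i(l)|\le(1-4^{2-(j-i)})^{-1}\quad(i\le j-3),\qquad|R_i(l)|\le\tfrac43\,4^{2-(i-j)}\quad(i\ge j+3).$$
So the product over $i<j$ is bounded, and the product over $i>j$ is at most $\prod_{h=1}^d(C4^{-h})$. This proves (5).

For $|k|>M$ we have $1\le R_j(k)\le k^2/(k^2-M_j^2)$. Thus $1-1/R(k)\le\sum_j(1-1/R_j(k))\le\sum_jM_j^2/k^2$, which gives (6). $\square$

The next lemma describes $E_J$ as a graph over the trigonometric polynomials.

**Lemma 8.3.** *The map $t\mapsto(c_l(t))_{|l|\le M}$ is a bijection from $E_J$ onto $\mathbb C^{2M+1}$, and*
$$c_k(t)=\frac1{R(k)}\sum_{|l|\le M}\frac{\rho_l\,c_l(t)}{k-l}\qquad(t\in E_J,\ |k|>M).\tag{7}$$

*Proof.* Let $L_k(t):=R(k)c_k(t)-\sum_l\rho_lc_l(t)/(k-l)$. We have
$$c_l(e_z)=\frac{e^{2\pi\mathrm iz}-1}{2\pi\mathrm i(z-l)},\qquad\frac{R(z)}{z-k}=\frac{R(k)}{z-k}-\sum_l\frac{\rho_l}{(k-l)(z-l)} .$$
Consequently,
$$L_k(e_z)=\frac{e^{2\pi\mathrm iz}-1}{2\pi\mathrm i\,(z-k)G_0(z)}\,G(z).$$
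The fraction is an entire function of $z$. Evaluating at $z=\pm\lambda_1,\dots,\pm\lambda_{2^J}$, and differentiating up to $2J$ times at $z=0$, shows that $L_k$ vanishes on $E_J$. This is (7). It makes the map injective, and $\dim E_J=2M+1$. $\square$

**Proof of (1).** Let $t\in E_J$. By Lemma 8.2, $\sum_l|\rho_lc_l(t)|\le C\sqrt M\|t\|$. Letting $k\to\infty$ in (4) and (7) gives
$$t(1)-t(0)=-2\pi\mathrm i\sum_l\rho_lc_l(t).$$
Hence (4) yields $\sum_{|k|\le2M}|c_k(t')|^2\le CM^2\|t\|^2$. For $|k|>2M$,
$$c_k(t')=2\pi\mathrm i\sum_l\rho_lc_l(t)\Big(\frac k{R(k)(k-l)}-1\Big).$$
By (6), the bracket has modulus at most $CM/|k|$. Therefore
$$\sum_{|k|>2M}|c_k(t')|^2\le CM^3\|t\|^2\sum_{|k|>2M}k^{-2}\le CM^2\|t\|^2 .$$
Thus $\|t'\|\le CM\|t\|$, and this can be iterated because $E_J$ is stable under differentiation. Every $\mathcal S_m$ lies in some $E_J$ with $J\ge1$ and $M_J\le3m$, so (1) follows.

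**Proof of (2).** Suppose first that $\beta\le2J$. Solving a triangular system, choose a polynomial $q$ of degree at most $\beta$ such that $u:=b-q$ satisfies $\int_0^1u^{(i)}=0$ for $1\le i\le\beta$. Then $q\in E_J$, and (4) gives
$$\sum_k|2\pi k|^{2\beta}|c_k(u)|^2=\|u^{(\beta)}\|^2\le\|b^{(\beta)}\|^2 .$$
Let $t\in E_J$ satisfy $c_l(t)=c_l(u)$ for $|l|\le M$. By Hilbert's inequality, the matrix $(1/(k-l))_{k\ne l}$ has norm $\pi$ on $\ell^2(\mathbb Z)$. With (6) and (7), this gives
$$\|u-t\|\le\Big(\sum_{|k|>M}|c_k(u)|^2\Big)^{1/2}+\pi\Big(\sum_l|\rho_lc_l(u)|^2\Big)^{1/2}\le\Big(M^{-\beta}+\pi\max_{l\ne0}\frac{|\rho_l|}{|l|^\beta}\Big)\|b^{(\beta)}\| .$$
By (5), the maximum is at most
$$2^{-J\beta}\max_{d\ge0}C^{d+1}2^{-d^2+(d+1)\beta}\le e^{C\beta^2}2^{-J\beta}.$$

Now let $m_J\le m<m_{J+1}$. Then $E_J\subset\mathcal S_m$ and $m\le2^{J+3}$, so (2) holds if $\beta\le2J$. If $\beta>2J$, or if $m<m_1$, then $m^\beta\le e^{C\beta^2}$, and (2) follows from $\|b-b_m\|\le\|b\|$. $\square$

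### 8.2. Proof of Corollary 3.2

We use the following theorem (DeVore and Lorentz [4, Chapter 7, Theorem 9.1]). Let $Y\subset X$ be Banach spaces, and let $\mathcal S_m\subset Y$ be nested subspaces with dense union in $X$. Suppose that $\operatorname{dist}_X(b,\mathcal S_m)\le Cm^{-q}\|b\|_Y$ on $Y$ and $\|t\|_Y\le Cm^q\|t\|_X$ on $\mathcal S_m$. Then, for $0<\beta<q$, the squared norm of the interpolation space $(X,Y)_{\beta/q,2}$ is equivalent to
$$\|b\|_X^2+\sum_{m\ge1}m^{2\beta-1}\operatorname{dist}_X(b,\mathcal S_m)^2 .$$
By Theorem 3.1, this applies to $X=\mathbb L^2$ and $Y=H^q$ for any integer $q>\beta$. The interpolation space is then $H^\beta$ (Lions and Magenes [10, Chapter 1]). It remains to write $\|b-b_m\|^2=\sum_{j>m}\langle b,\varphi_j\rangle^2$ and exchange the sums. $\square$

### 8.3. Proof of Proposition 3.3

Let $A$ be differentiation on $\mathcal S_m$, and let $\|\cdot\|_F$ be the Frobenius norm. Then
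$$\sum_{j\le m}\|\varphi'_j\|^2=\|A\|_F^2=\tfrac12\|A+A^*\|_F^2-\operatorname{Tr}(A^2).$$
The entries of $A+A^*$ are $\varphi_j(1)\varphi_k(1)-\varphi_j(0)\varphi_k(0)$, so $\|A+A^*\|_F\le2\mathfrak L(m)=O(m)$.

Suppose that $\mathcal S_m$ contains $N\ge1$ positive frequencies and the polynomials of degree up to $2J$, so that $m=2(N+J)+1$. The nonzero eigenvalues of $A$ are $\pm2\pi\mathrm i\lambda_k$, $k\le N$. Since $|J-\log_2N|\le1$, we have $\sum_{k\le N}|J-\log_2k|=O(N)$. Hence
$$-\operatorname{Tr}(A^2)=8\pi^2\sum_{k\le N}\lambda_k^2=8\pi^2\sum_{k\le N}(k+J)^2+O(N^2)=\frac{\pi^2}3m^3+O(m^2).$$
The lower bound is the min-max principle for the form $\|t'\|^2$ on $H^1$, whose eigenvalues are $(\pi j)^2$, $j\ge0$. $\square$

### 8.4. Proof of Proposition 4.2

The matrix Chernoff bound (Tropp [14]) states the following. If $S$ is a sum of independent nonnegative $m\times m$ matrices of norm at most $a$, and $\lambda_{\min}(\mathbb ES)\ge\mu$, then $\mathbb P(\lambda_{\min}(S)\le\mu/2)\le me^{-\mu/(8a)}$. We apply it with $a=\mathfrak L(m)/n$ and $\mu=f_0$. For $m\le\sqrt n$, the event
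$$\Omega_m:=\{\lambda_{\min}(\widehat\Psi_m)\ge(f_0/2)\vee(1/n)\}\subset\Lambda_m$$
therefore satisfies $\mathbb P(\Omega_m^c)\le Ce^{-c\sqrt n}$.

We always have $\|\widetilde b_m\|^2\le\sum_iY_i^2$. Using (1) and (3), and conditioning on the design,
$$\mathbb E\big[\|\widetilde b_m^{(r)}-b^{(r)}\|^2\mathbf 1_{\Omega_m^c}\big]\le Cn^{r+1}(\|b\|^2_{H^{r\vee1}}+\sigma^2)\,\mathbb P(\Omega_m^c)\le\frac Cn(\|b\|^2_{H^{r\vee1}}+\sigma^2).\tag{8}$$

Let $\widehat P_m$ be the orthogonal projection of $\mathbb R^n$ on $\{(t(X_i))_i:t\in\mathcal S_m\}$. At the design points, $\widehat b_m-b_m$ equals $\widehat P_m(b-b_m+\varepsilon)$. On $\Omega_m$ we have $\|t\|^2\le(2/f_0)\|t\|_n^2$ for $t\in\mathcal S_m$. So, on this event, (1) gives
$$\|\widehat b_m^{(r)}-b^{(r)}\|^2\le Cm^{2r}\big(\|b-b_m\|_n^2+\|\widehat P_m\varepsilon\|_n^2\big)+2\|(b-b_m)^{(r)}\|^2 .\tag{9}$$
Now $\mathbb E\|b-b_m\|_n^2\le f_1\|b-b_m\|^2$ and $\mathbb E\|\widehat P_m\varepsilon\|_n^2\le\sigma^2m/n$. By Corollary 3.2,
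$$m^{2r}\|b-b_m\|^2+\|(b-b_m)^{(r)}\|^2\le C\sum_{j>m}j^{2r}\langle b,\varphi_j\rangle^2 .$$
This proves the first claim.

With $A$ as in Section 8.3, $\widetilde b_m^{\prime,2}=-A^*\widetilde b_m$. If $b(0)=b(1)=0$, then $(b')_m=-A^*b_m$. Also $\|b'-(b')_m\|\le\|(b-b_m)'\|$, because $(b_m)'\in\mathcal S_m$. Since $\|A^*\|\le\mathfrak cm$, both (8) and (9) hold for Strategy 2 with $r=1$. $\square$

### 8.5. Proof of Theorem 5.1

Let $\Omega:=\Omega_{m_{J_n}}$. Its complement contributes $O(1/n)$ as in (8), so we work on $\Omega$, where (9) holds for every $m_J$, $J\le J_n$. Set
$$v_J:=\frac{\sigma^2m_J}n,\qquad U_J:=\|b-b_{m_J}\|_n^2,\qquad Z_J:=\big(\|\widehat P_{m_J}\varepsilon\|_n^2-2v_J\big)_+ .$$
By the Hanson–Wright inequality [12], an orthogonal projection $P$ of rank at most $m$ satisfies $\mathbb P(\varepsilon^*P\varepsilon>\sigma^2m+x)\le2e^{-c\min(x^2/m,\,x)}$, with $c$ depending on the law of $\varepsilon_1$. Hence $\mathbb EZ_J\le Ce^{-cm_J}/n$.

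Let $J^*$ be the largest $J\le J_n$ with $m_J\le3n^{1/(2\beta+1)}$. Then $m^*:=m_{J^*}$ is of order $n^{1/(2\beta+1)}$.

If $\widehat J\le J^*$, the increments of index $J>\widehat J$ have squared empirical norm at most $8v_J$. By (1),
$$\|\widehat b^{(r)}-\widehat b^{(r)}_{m^*}\|\le C\sum_{J\le J^*}m_J^r\sqrt{v_J}\le C\big((m^*)^{2r+1}/n\big)^{1/2},$$
and Proposition 4.2 at $m^*$ settles this case.

Suppose that $\widehat J=J>J^*$. At the design points, the increment of index $J$ equals $(\widehat P_{m_J}-\widehat P_{m_{J-1}})(b-b_{m_{J-1}}+\varepsilon)$. Therefore
$$8v_J<2U_{J-1}+2\|\widehat P_{m_J}\varepsilon\|_n^2\le2U_{J-1}+4v_J+2Z_J .$$
It follows that $\|\widehat P_{m_J}\varepsilon\|_n^2\le2v_J+Z_J\le U_{J-1}+2Z_J$. By (9) and Corollary 3.2, this case contributes at most
$$C\sum_{J^*<J\le J_n}\Big(m_J^{2r}\,\mathbb E(U_J+U_{J-1}+Z_J)+m_J^{-2(\beta-r)}\Big)\le C(m^*)^{-2(\beta-r)}+\frac Cn .\qquad\square$$

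### 8.6. Proof of Proposition 6.1

Assume (B) and all the (J$_\beta$). Let $K$ be the symmetric set of integers $k$ such that $e_k\notin V_m$. Put $K(x):=K\cap[-x,x]$ and $\|u\|_K^2:=\sum_{k\in K}|c_k(u)|^2$.

By (B), $K$ contains every $k$ with $|k|>C_0m$, for some $C_0\ge1$. By (B) and (3), $\|t\|_\infty^2\le Cm\|t\|^2$ on $V_m$. The maximum of $t(1)^2/\|t\|^2$ over polynomials of degree at most $d$ is $(d+1)^2$, so $d\le C\sqrt m$. Finally, the coefficient sequences $(c_k)_{k\ne0}$ of the polynomials of degree at most $p$ are exactly the linear combinations of $k^{-1},\dots,k^{-p}$.

**Step 1.** *For each $p\ge0$ there is $\eta_p\in(0,1]$ such that $\#K(\eta_pm)+p\le d$ for large $m$.*

Suppose that $\#K(\eta m)+p>d$, with $\eta\le1$. By counting dimensions, there is a nonzero function
$$u=q+\sum_{k\in K(\eta m)}a_ke_k,$$
where $q$ is a centered polynomial of degree at most $p$, such that $\sum_{k\in K}c_k(u)k^{-i}=0$ for $1\le i\le d$. These conditions give $\operatorname{dist}(u,V_m)=\|u\|_K$.

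Write $c_k(q)=\sum_{i=1}^p\gamma_i(m/k)^i$. Riemann sums over $|k|>C_0m$ show that $\sqrt m\,|\gamma|\le C(p)\|u\|_K$ for large $m$. Take $\beta=p+1$. Since $a_k=c_k(u)-c_k(q)$,
$$m^{-\beta}\|u^{(\beta)}\|=\Big(\sum_{k\in K(\eta m)}|2\pi k/m|^{2\beta}|a_k|^2\Big)^{1/2}\le C(p)\,\eta\,\big(\|u\|_K+\sqrt m\,|\gamma|\big).$$
Moreover, $\|u\|\le\|q\|+\|u^{(\beta)}\|$ and $\|q\|\le C(p)m^p|\gamma|$. Hence (J$_\beta$) gives $\|u\|_K\le C(p)(\eta+1/m)\|u\|_K$. For small $\eta$ and large $m$ this forces $\|u\|_K=0$, then $\gamma=0$ and $u=0$, a contradiction.

**Step 2.** Put $a:=\eta_0$, so that $\#K(am)\le C\sqrt m$. Fix an integer $s\ge1$ and let $\eta:=\min(a,\eta_{2s+1})$. By Step 1, for large $m$ there is $t\in V_m$ with $c_k(t)=0$ outside $K$ and
$$c_k(t)=\frac1k\Big(1-\frac{a^2m^2}{k^2}\Big)^s\prod_{l\in K(\eta m)}\Big(1-\frac lk\Big)\qquad(k\in K).$$
By (4), $|t(1)-t(0)|=2\pi$. So $m\|t\|^2\ge c$, with $c$ independent of $s$.

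The last product vanishes on $K(\eta m)$ and, by symmetry, lies in $[0,1]$ for $|k|>\eta m$. The indices with $\eta m<|k|\le am$ therefore contribute at most $C(s)m^{-3/2}$ to $\|t\|^2$. Thus
$$c\le\limsup_{m\to\infty}m\|t\|^2\le\frac2a\int_0^1(1-y^2)^s\,dy .$$
This is false for large $s$. $\square$

### 8.7. Proof of Theorem 6.2

Fix a large odd $m$. Let $V:=V_m$, $V^+:=V_{2m+1}$ and $W:=V^+\ominus V$. Let $Q$ be the orthogonal projection on $W$, and define $A:W\to W$ by $Aw:=Qw'$. By (B), $\|A\|\le Cm$.

**Step 1.** *One can write $A=H+T$, where $H$ is skew-adjoint with no eigenvalue of modulus less than $c_0m$, $\operatorname{rank}T\le6$, and $\|T\|\le Cm$.*

For $w\in W$, write $w'=Aw+s$ with $s\in V$. Differentiation on $V$ has a kernel of dimension at most $1$, so its range has codimension at most $1$. Fix a linear right inverse $\mathcal I$ on this range. We require that $s$ lie in the range, that $v:=w-\mathcal Is$ have mean zero, and that $w(0)=w(1)=0$. This defines a subspace of $W$ of codimension at most $4$. On it $v'=Aw$, so (J$_1$) and Poincaré's inequality give
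$$\|w\|=\operatorname{dist}(v,V)\le(c_0m)^{-1}\|Aw\|$$
for some constant $c_0>0$.

We have $\langle(A+A^*)w_1,w_2\rangle=[w_1\overline{w_2}]_0^1$. So $A+A^*$ has rank at most $2$ and vanishes on this subspace. Consequently, $(A-A^*)/2$ has at most four eigenvalues of modulus less than $c_0m$. Replacing them by $\mathrm ic_0m$ defines $H$.

**Step 2: a determinant.** On the strip $|\operatorname{Im}\zeta|<c_0/2$, let
$$X(\zeta):=(m\zeta-H)^{-1}T,\qquad h_m(\zeta):=\det(I-X(\zeta))=\frac{\det(m\zeta-A)}{\det(m\zeta-H)} .$$
The operator $X(\zeta)$ has rank at most $6$ and norm at most $C/(1+|\operatorname{Re}\zeta|)$. So the $h_m$ are holomorphic and uniformly bounded, and $|h_m(\zeta_0)|\ge1/2$ at a fixed large real $\zeta_0$.

Every subsequence of $(h_m)$ thus has a further subsequence converging locally uniformly to a function which is not identically zero. Along it, Hurwitz's theorem gives $h_m(\zeta)=g_m(\zeta)\prod_{i\le p}(\zeta-\zeta_{m,i})$ on a fixed disc centered at $0$, with $p$ fixed and $|g_m|$ bounded below. The mean of $\log|\zeta-\zeta_{m,i}|$ over $|\zeta|=1/m$ is at least $-\log m$. As the first subsequence was arbitrary, for all large $m$,
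$$\operatorname{ord}_0h_m\le C,\qquad\frac1{2\pi}\int_0^{2\pi}\log|h_m(e^{\mathrm i\theta}/m)|\,d\theta\ge-C\log m .\tag{10}$$

By the first bound, the algebraic multiplicity of the eigenvalue $0$ of differentiation grows by at most $C$ from $V_m$ to $V_{2m+1}$. A polynomial of degree $d$ forces multiplicity at least $d+1$. This proves assertion 1.

Next, $I-X$ is reduced by $\operatorname{ran}X+\operatorname{ran}X^*$, a space of dimension at most $12$, and is the identity on its orthogonal complement. Cramer's rule gives $\|(I-X)^{-1}\|\le C/|h_m|$. Hence
$$\|(z-A)^{-1}\|\le\frac C{m\,|h_m(z/m)|}\qquad(|z|=1).\tag{11}$$

**Step 3: comparison of consecutive errors.** Let $u_z(x):=e^{zx}$ with $|z|=1$. Let $t$ be the projection of $u_z$ on $V^+$, and put $g:=u_z-t$. Then $y:=g'-zg=zt-t'$ belongs to $V^+$. Since $g$ is orthogonal to $y$ and $y'$, we have $\|y\|^2=[g\overline y]_0^1$. By (3) and (B),
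$$\|y\|^2\le Cm\|g\|_\infty^2\le Cm\|g\|(\|g\|+\|y\|),$$
so $\|y\|\le Cm\|g\|$.

Since $V$ is stable under differentiation, $Qy=(z-A)Qu_z$. By (11) and the boundedness of $h_m$,
$$\operatorname{dist}(u_z,V)\le\|g\|+\|Qu_z\|\le\frac C{|h_m(z/m)|}\operatorname{dist}(u_z,V^+).$$
Let $\ell(m)$ be the mean of $\log\operatorname{dist}(u_z,V_m)$ over $|z|=1$. It is finite, because the projection of $u_z$ on $V_m^\perp$ is an entire function of $z$ which is not identically zero. By (10), $\ell(2m+1)\ge\ell(m)-C\log m$ for large $m$. Iterating, and using that $\ell$ is nonincreasing, we get $\ell(m)\ge-C\log^2m$. This proves assertion 2.

Finally, $\|u_z\|_{H^\beta}\le2e$ for every integer $\beta\ge1$. So (J$_\beta$) implies $\log C_\beta\ge\beta\log m-C\log^2m$ for every odd $m\ge3$. Taking $\log m$ close to $\beta/(2C)$ ends the proof. $\square$
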